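\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Propn}[Thm]{Proposition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\Amap}{{\sf A}}
\newcommand{\scp}[2]{\langle #1,\, #2 \rangle}
\newcommand{\PV}{\bs P_V^\perp}
\newcommand{\PW}{\bs P_W^\perp}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{Counting back projections:\\ the optimal error of $t$-pass decoders\\ in quantized Gaussian compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantized compressive sensing, one back projection of $m$ dithered measurements estimates a sparse signal with an error of order $m^{-1/2}$, while iterative methods reach the order $m^{-1}$. We determine what lies in between. Consider a Gaussian sensing matrix, a dithered uniform quantizer of resolution $\delta$, and $k$-sparse signals in the unit ball of $\bb R^n$, with $\kappa:=k\log(en/k)/m\leq 1/(1+\delta)$. We allow any decoder, of unlimited computing power, that accesses the matrix through $t$ passes of adaptive matrix-vector products. The number of products may be as large as $k\log(en/k)/t^2$ divided by a logarithmic factor, and we assume $k\geq 2(t+1)^2$. We prove that the minimax expected error is, up to a factor depending only on $t$, the $t$-th iterate of $\epsilon\mapsto\sqrt{\kappa\epsilon(\epsilon+\delta)}$ started at $1$. If $\delta$ is bounded away from zero, it is of order $(\delta\kappa)^{1-2^{-t}}$, with constants independent of $t$. In this model, projected back projection is thus an optimal one-pass decoder and, for such $\delta$, the rate $m^{-1}$ takes $\log_2\log(1/\delta\kappa)+O(1)$ passes. The same holds for low-rank matrices. The lower bound persists if the Gaussian measurements are mixed by any matrix with unit rows, and for any non-adaptive thresholds of the same density. It follows from a general inequality that limits the gain of a pass by a local entropy of the quantizer.
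\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressive sensing (CS) estimates a signal $\bs x$ in a low-complexity set $\cl K\subset\bb R^n$, such as the sparse vectors or the low-rank matrices, from a few linear measurements $\bs\Phi\bs x\in\bb R^m$~\cite{FR}. In large problems the matrix $\bs\Phi$ is handled as an operator, and the cost of a decoder is counted in applications of $\bs\Phi$ and $\bs\Phi^\top$.

A digital sensor also quantizes its measurements. A basic model of quantized CS (QCS) is
\begin{equation}
\label{eq:qcs}
\bs y=\Amap(\bs x):=\cl Q(\bs\Phi\bs x+\bs\xi),\qquad \cl Q(\cdot):=\delta\lfloor\cdot/\delta\rfloor,
\end{equation}
where $\cl Q$ acts on each component and the \emph{dither} $\bs\xi$ has independent entries, uniform on $[0,\delta)$. Xu, Schellekens and Jacques~\cite{XSJ,XJ} showed that a single product with $\bs\Phi^\top$ already gives a good estimate. For the usual random matrices with the restricted isometry property, the \emph{projected back projection} (PBP), that is, the point of $\cl K$ closest to $\frac1m\bs\Phi^\top\bs y$, has error $O((1+\delta)m^{-1/2})$ up to logarithms. They observed numerically that, for Gaussian matrices, the error grows more like $\sqrt{1+\delta}$. They also proposed to iterate from the PBP estimate in order to reach the rate $O(1/m)$.

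For sub-Gaussian matrices, iterations are now known to reach that rate up to logarithms~\cite{MM,CY}. These upper bounds do not say whether iterating is \emph{necessary}. Could a better use of one back projection, or of ten, give the rate $1/m$? Could a dither or a matrix designed for the purpose do so?

\myparagraph{Contributions:} For Gaussian sensing, we answer both questions in the negative and find the optimal error for each number $t$ of passes. Let $D$ be the complexity of $\cl K$, for instance $D=k\log(en/k)$ for $k$-sparse signals. Let $\kappa=D/m$, assume $(1+\delta)\kappa\leq1$, and set
\begin{equation}
\label{eq:law}
\epsilon_0:=1,\qquad \epsilon_j:=F(\epsilon_{j-1}),\qquad F(\epsilon):=\sqrt{\kappa\,\epsilon\,(\epsilon+\delta)}.
\end{equation}
Theorem~\ref{thm:main} shows that $\epsilon_t$ is the minimax error after $t$ passes, up to a factor depending only on $t$. When $\delta$ is bounded away from zero, that error is of order
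\[
(\delta\kappa)^{1/2},\quad(\delta\kappa)^{3/4},\quad(\delta\kappa)^{7/8},\quad\ldots\qquad\text{for } t=1,2,3,\ldots,
\]
with constants independent of $t$. The theorem requires $k\geq2(t+1)^2$, and it limits the total number of products to about $D/t^2$ divided by a logarithm. The decoders are otherwise arbitrary.

The main contribution is the lower bound. It also holds when the Gaussian measurements are mixed by an arbitrary known matrix with unit rows, and when the thresholds are designed for that matrix, provided their density is at most of order $1/\delta$. We derive it from Theorem~\ref{thm:general}, which applies to every quantizer, scalar or not, whose input carries a small Gaussian noise.

\myparagraph{Prerequisites and Assumptions:} We write $\bb B^n$ and $\bb S^{n-1}$ for the Euclidean unit ball and sphere. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $c_t,C_t$ depend only on $t$. Their values may vary.

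The signal set is one of the following.
\begin{itemize}
\item The $k$-sparse vectors of $\bb R^n$, with $D:=k\log(en/k)$.
\item The $n_1\times n_2$ matrices of rank at most $r\leq\min(n_1,n_2)$, seen as vectors of $\bb R^n$ with $n=n_1n_2$. Here $D:=r(n_1+n_2)$ and $k:=r\max(n_1,n_2)$. This set contains a coordinate subspace of dimension $k$.
\end{itemize}

For the lower bound we use a wider class of sensors than~\eqref{eq:qcs}. Let $\bs G\in\bb R^{d\times n}$ have independent $\cl N(0,1)$ entries, let $\bs M\in\bb R^{m\times d}$ be any fixed matrix with rows of unit norm, and let
\begin{equation}
\label{eq:mixed}
\bs\Phi=\bs M\bs G,\qquad y_i=\cl Q_i\big((\bs\Phi\bs x)_i\big),\quad 1\leq i\leq m.
\end{equation}
The value $\cl Q_i(u)$ is determined by the comparisons $u\geq\vartheta$, where $\vartheta$ runs over a locally finite set of thresholds $T_i\subset\bb R$. The sets $T_i$ may be random, may depend on each other and on $\bs M$, and are independent of $(\bs x,\bs G)$. We say that the sensor has \emph{resolution $\delta$} if
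\begin{equation}
\label{eq:resolution}
\frac1m\sum_{i=1}^m\bb E\sum_{\vartheta\in T_i}e^{-\vartheta^2/8}\ \leq\ \frac7\delta.
\end{equation}
The quantizer of~\eqref{eq:qcs} satisfies~\eqref{eq:resolution}, the left side being $\sqrt{8\pi}/\delta$. If $\delta\leq1$, it does so with any other dither as well. Any quantizer with at most $L$ thresholds has resolution $1/L$. The choice $\bs M=\bs I$ is ordinary Gaussian sensing. Other choices describe repeated or oversampled measurements, or an arbitrary sensing matrix $\bs M$ applied to a signal $\bs G\bs x$ that is sparse in a Gaussian dictionary.

A \emph{$(t,q)$-decoder} knows $\bs y$ and everything about the sensor except $\bs G$. It may ask for \emph{projections} $\bs G\bs v$ and \emph{back projections} $\bs G^\top\bs w$, at most $q$ in total, and it receives exact answers. The queries are arranged in $t$ \emph{passes}. A pass consists of any number of projections followed by any number of back projections, and more projections may follow the last pass. Each query, and the final estimate $\hat{\bs x}$, is an arbitrary measurable function of all that the decoder has seen and of its own random choices. A product with $\bs\Phi$ or $\bs\Phi^\top$ costs one query, so PBP is a $(1,1)$-decoder.

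\myparagraph{Paper organization:} Sec.~\ref{sec:general} bounds the error of any $(t,q)$-decoder for a general quantizer, in terms of a denoising problem. Sec.~\ref{sec:decay} deduces the law~\eqref{eq:law} and shows that iterating PBP attains it. Sec.~\ref{sec:consequences} draws consequences for PBP, for 1-bit CS and for quantizers with memory.

\myparagraph{Related works:} The rate $1/m$ of consistent reconstruction from Gaussian measurements was proved, up to logarithms, in~\cite{JLBB,J}. Binary and quantized iterative hard thresholding (BIHT and QIHT) were introduced in~\cite{JLBB,JDV}. After~\cite{FJPY}, Matsumoto and Mazumdar~\cite{MM} proved that normalized BIHT reaches the optimal error up to logarithms. The exponent $1-2^{-t}$ appears in their work as an upper bound. Chen and Yuan~\cite{CY} treated dithered multi-bit quantizers and general signal sets. Our upper bound is a simple variant of these results for a fixed signal, based on the Gaussian decomposition of~\cite{PVY}. We include it because it loses no logarithm. The lower bounds of~\cite{JLBB,CY,CMY} are information-theoretic and do not depend on the effort of the decoder.

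The closest computational lower bounds are due to Celentano, Montanari and Wu~\cite{CMW} and Montanari and Wu~\cite{MW}. They show that Bayes message passing is optimal among first-order methods with Lipschitz updates. Their setting has a fixed number of products, a componentwise channel, a fixed distribution of signal entries, and $m,n\to\infty$ at a fixed ratio. For the channel~\eqref{eq:qcs}, their state evolution suggests~\eqref{eq:law} when $k$ is proportional to $n$. Our bound is non-asymptotic. It allows $k/n\to0$, $m/D\to\infty$, a growing number of passes, discontinuous updates such as those of QIHT, and the mixing matrix $\bs M$. Lower bounds against arbitrary matrix-vector queries are known for eigenvector computation and least squares~\cite{SER,BHSW}.

Our proof borrows the orthogonalization of queries from~\cite{SER,MW}, Gaussian conditioning from~\cite{Bol,BM}, and the Brownian description of a Gaussian channel that is used in stochastic localization~\cite{EM}. The Lipschitz estimate in Lemma~\ref{lem:gain} is the Euclidean case of Hamilton's gradient estimate~\cite{Ham}.

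\section{Reconstruction error for a general quantizer}
\label{sec:general}

In this section $\bs x$ is drawn from a distribution $\pi$ on $\bb S^{n-1}$, and
\begin{equation}
\label{eq:general}
\bs z=\bs G\bs x+\eta\bs\nu,\qquad \bs y=\cl Q^{\rm g}(\bs z;\bs\xi).
\end{equation}
Here $0<\eta\leq1$, $\bs\nu\sim\cl N(\bs 0,\bs I_d)$, and $\cl Q^{\rm g}$ is any measurable map into a countable set. The parameter $\bs\xi$ is any random element known to the decoder, and $\bs x,\bs G,\bs\nu,\bs\xi$ are independent. The noise will be removed in Sec.~\ref{sec:decay}. With $S:=1+\eta^2$, the vector $\bs z$ has law $\cl N(\bs 0,S\bs I_d)$ and is independent of $\bs x$.

We need one notion for the quantizer and one for the signal. The \emph{local entropy} of the quantizer at scale $0<s\leq\sqrt S$ is the conditional Shannon entropy
\[
\cl E(s):={\rm Ent}\big(\cl Q^{\rm g}(\bs u+s\bs g;\bs\xi)\ \big|\ \bs u,\bs\xi\big),\qquad \bs u\sim\cl N(\bs 0,(S-s^2)\bs I_d),\quad \bs g\sim\cl N(\bs 0,\bs I_d),
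\]
with $\bs u,\bs g,\bs\xi$ independent. It measures what $\bs y$ still reveals to someone who knows the entries of $\bs z$ to within $s$. We call $\pi$ \emph{$(\Lambda,\rho,H)$-hard} if every estimator, given $\sqrt\Lambda\,\bs x$ plus standard Gaussian noise, falls within distance $\rho$ of $\bs x$ with probability at most $e^{-H}$.

\begin{Thm}[From decoding to denoising]
\label{thm:general}
Let $1\leq t\leq q\leq H$. Let $\rho_0,\dots,\rho_t$ and $\zeta_1,\dots,\zeta_t$ belong to $(0,1]$, and put $s_j^2:=\rho_j^2+\eta^2$. Suppose that $\pi$ is $(\Lambda_j,\rho_j,H)$-hard for $0\leq j\leq t$, where $\Lambda_0=0$ and
\begin{equation}
\label{eq:Lambda}
\Lambda_j\ \geq\ \frac{100}{s_{j-1}^2}\Big(\min\Big\{d,\ \frac{\cl E(s_{j-1})}{\zeta_j}\Big\}+H\Big),\qquad1\leq j\leq t.
\end{equation}
Then, in the model~\eqref{eq:general}, every $(t,q)$-decoder satisfies
\[
\bb P\big(\|\hat{\bs x}-\bs x\|\leq\rho_t\big)\ \leq\ \sum_{j=1}^t\zeta_j+\frac{Cq}{H}\log\frac{d+n}{\eta}.
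\]
\end{Thm}

The idea is that a back projection acts as an observation of $\bs x$ in white noise, and a projection as an observation of $\bs z$ in white noise. The two kinds of observation are linked only through one scalar per query. We build a surrogate experiment in which these scalars are guessed at random, so that the link disappears. Guessing costs a logarithm per query in relative entropy.

\myparagraph{The true experiment:} Include the random choices of the decoder in $\bs\xi$. By Gram--Schmidt, and by skipping queries whose answer is known, we may assume that the projected vectors $\bs v_1,\bs v_2,\dots$ are orthonormal, and so are the back projected vectors $\bs w_1,\bs w_2,\dots$ At a given time, let $V$ and $W$ be the spans of the vectors of each kind used so far. Let $\bs P_V,\bs P_W$ be the orthogonal projectors onto them, and $\PV,\PW$ those onto their complements. The decoder knows $\bs G\bs P_V$ and $\bs P_W\bs G$. We can therefore replace the answer to the next query by its new part,
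\[
\bs f:=\PW\bs G\bs v\qquad\text{or}\qquad\bs b:=\PV\bs G^\top\bs w.
\]
With $\alpha_i:=\scp{\bs v_i}{\bs x}$ and sums running over past projections, define
\[
\ts\bs h:=\PV\bs x,\qquad\sigma^2:=S-\sum_i\alpha_i^2=\|\bs h\|^2+\eta^2,\qquad \bs e:=\PW(\bs z-\sum_i\alpha_i\bs f_i)=\PW(\bs G\bs h+\eta\bs\nu).
\]

For fixed $V$ and $W$, the pair $(\PW\bs G\PV,\PW\bs\nu)$ is independent of $(\bs G\bs P_V,\bs P_W\bs G,\bs P_W\bs\nu)$. Given $\bs x$ and this triple, knowing $\bs z$ is the same as knowing $\bs e$. Given $(\bs x,\bs z,\bs\xi)$, each query is a function of the earlier answers, so by induction the subspaces may be treated as fixed when we condition on those answers. Hence, given $(\bs x,\bs z,\bs\xi)$ and the past, $\PW\bs G\PV$ is a standard Gaussian map from $V^\perp$ to $W^\perp$ conditioned on the value of $\bs e$. Gaussian regression, row by row, gives the law of the next answer:
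\begin{equation}
\label{eq:true}
\bs f\sim\cl N\Big(\frac{\alpha\,\bs e}{\sigma^2},\ \Big(1-\frac{\alpha^2}{\sigma^2}\Big)\PW\Big),\qquad
\bs b\sim\cl N\Big(\lambda\bs h,\ \PV-\frac{\bs h\bs h^\top}{\sigma^2}\Big),
\end{equation}
where $\alpha:=\scp{\bs v}{\bs x}$ and $\lambda:=\scp{\bs w}{\bs e}/\sigma^2$.

Let $R:=(d+n)/\eta\geq2$ and $\omega:=R^{-8}$, and let $[\,\cdot\,]$ denote rounding \emph{towards zero} to the grid $\omega\bb Z$. We attach to each query a \emph{label}, which the decoder does not see:
\begin{equation}
\label{eq:labels}
\tilde\alpha:=[\scp{\bs v}{\bs x}]\quad\text{for a projection},\qquad
\tilde\lambda:=[\scp{\bs w}{\tilde{\bs e}}/\tilde\sigma^2]\quad\text{for a back projection}.
\end{equation}
Here and below,
\[
\ts\tilde\sigma^2:=S-\sum_i\tilde\alpha_i^2,\qquad\tilde{\bs e}:=\PW(\bs z-\sum_i\tilde\alpha_i\bs f_i),\qquad\tilde{\bs x}:=\sum_i\tilde\alpha_i\bs v_i.
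\]
Rounding towards zero gives $\alpha_i^2-\tilde\alpha_i^2\geq(\alpha_i-\tilde\alpha_i)^2$, so that
\begin{equation}
\label{eq:sigma}
\tilde\sigma^2\ \geq\ \|\bs x-\tilde{\bs x}\|^2+\eta^2.
\end{equation}
The \emph{record} consists of $(\bs x,\bs z,\bs\xi)$ and all labels and answers. We denote its law by $\bb P$.

\myparagraph{The surrogate experiment:} Draw the following independently: $\bs x\sim\pi$; the parameter $\bs\xi$; standard Brownian motions $\bs Z$ in $\bb R^d$ and $\bs B^0$ in $\bb R^n$; and two sequences of independent labels $(\tilde\alpha_i)$ and $(\tilde\lambda_j)$. Each label equals $\omega l$, $l\in\bb Z$, with probability proportional to $1/(1+l^2)$, hence at least $1/(4+4l^2)$. Set
\[
\bs z:=\bs Z(S),\qquad\bs y:=\cl Q^{\rm g}(\bs z;\bs\xi),\qquad\bs B(\tau):=\tau\bs x+\bs B^0(\tau).
\]
Run the decoder while keeping two clocks, $\theta:=\sum_i\tilde\alpha_i^2$ and $\tau:=\sum_j\tilde\lambda_j^2$, summed over past queries. Each query takes the next label of its kind and receives the answer
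\[
\bs f:=\PW\,\frac{\bs Z(\theta+\tilde\alpha^2)-\bs Z(\theta)}{\tilde\alpha}\qquad\text{or}\qquad
\bs b:=\PV\,\frac{\bs B(\tau+\tilde\lambda^2)-\bs B(\tau)}{\tilde\lambda}.
\]
If the label is zero, the quotient is replaced by a fresh standard Gaussian vector. The experiment is aborted if $\theta$ would exceed $1$, which never happens under $\bb P$. Let $\bb P_0$ be the law of the resulting record.

We define $\tilde\sigma,\tilde{\bs e},\tilde{\bs x}$ as before. Since $W$ only grows, $\tilde{\bs e}=\PW(\bs z-\bs Z(\theta))$, and $\tilde\sigma^2=S-\theta$. Given $\bs z$, the process $\bs Z$ is a Brownian bridge. So, given the record so far and the new label, the next answer has law
\begin{equation}
\label{eq:surrogate}
\bs f\sim\cl N\Big(\frac{\tilde\alpha\,\tilde{\bs e}}{\tilde\sigma^2},\ \Big(1-\frac{\tilde\alpha^2}{\tilde\sigma^2}\Big)\PW\Big),\qquad
\bs b\sim\cl N\big(\tilde\lambda\bs h,\ \PV\big).
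\end{equation}

\begin{Lem}[Cost of the surrogate]
\label{lem:kl}
The relative entropy satisfies ${\rm KL}(\bb P\,\|\,\bb P_0)\leq Cq\log R$.
\end{Lem}

\begin{proof}
The triple $(\bs x,\bs z,\bs\xi)$ has the same law in both experiments. By the chain rule, it suffices to sum the conditional relative entropies of the labels and answers, and to take the expectation in the true experiment.

Let $Y:=1+\|\bs G\|_{\rm op}+\|\bs\nu\|$, so that $\bb EY^2\leq CR$. In the true experiment we have at all times
\[
\eta^2\leq\sigma^2\leq\tilde\sigma^2\leq2,\qquad\tilde\sigma^2-\sigma^2\leq2\omega n,\qquad\|\bs e\|,\|\tilde{\bs e}\|\leq Y,\qquad\|\bs e-\tilde{\bs e}\|\leq\omega nY.
\]
Therefore $\|\bs e/\sigma^2-\tilde{\bs e}/\tilde\sigma^2\|\leq3\omega nY/\eta^4\leq3R^{-4}Y$. For both kinds of query, the means in~\eqref{eq:true} and~\eqref{eq:surrogate} thus differ by at most $4R^{-4}Y$.

A label is determined by the past under $\bb P$, and equals $\omega l$ with $|l|\leq R^{10}Y$. It contributes at most $\log(4+4R^{20}Y^2)$.

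For a back projection, the two covariances differ only along $\bs h$, where the variances are $\eta^2/\sigma^2$ and $1$. The answer contributes at most $\log(\sigma/\eta)+8R^{-8}Y^2$.

For a projection, each of the two variances is the ratio of the new to the old value of $\sigma^2$ or $\tilde\sigma^2$. They lie in $[\eta^2/2,1]$ and differ by at most $4\omega n/\eta^2$. Their quotient $\chi$ thus obeys $|\chi-1|\leq8R^{-4}\leq1/2$, so that $\chi-1-\log\chi\leq(\chi-1)^2$. The answer contributes at most
\[
\tfrac d2(\chi-1)^2+(4R^{-4}Y)^2/\eta^2\ \leq\ C+CR^{-6}Y^2.
\]

Each of the at most $q$ queries therefore contributes at most $C\log(RY)+CR^{-6}Y^2$. The expectation of this quantity is at most $C\log R$.
\end{proof}

The next lemma shows that back projections cannot be very informative while $\bs z$ is known only to within $s$.

\begin{Lem}[Gain of the back projections]
\label{lem:gain}
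Let $\eta\leq s\leq\sqrt S$ and $H\geq q$. There is a function $L_s=L_s(\bs z,\bs\xi)\geq0$ with $\bb EL_s^2\leq2\cl E(s)$ such that, with $\bb P_0$-probability at least $1-4e^{-H}$,
\[
s\,\Big(\sum_j\big(\scp{\bs w_j}{\tilde{\bs e}}/\tilde\sigma^2\big)^2\Big)^{1/2}\ \leq\ \min\{\sqrt d,L_s\}+7\sqrt H.
\]
The sum runs over the back projections made while $\tilde\sigma\geq s$, and each term is evaluated at the time of its query.
\end{Lem}

\begin{proof}
Put $\theta^*:=S-s^2$, $\bs u:=\bs Z(\theta^*)$ and $\bs g:=(\bs z-\bs u)/s$. Stop the surrogate experiment just before the first projection that would bring $\theta$ above $\theta^*$, if there is one. Let $W$ be the span of the back projected vectors in this stopped run. It depends on $\bs Z$ only through $\bs y$ and the restriction of $\bs Z$ to $[0,\theta^*]$.

Define $\bs\psi(\theta):=(\bs z-\bs Z(\theta))/(S-\theta)$, so that $s\bs\psi(\theta^*)=\bs g$. Let $\theta_{(j)}$ be the clock value when $\bs w_j$ is queried. As $\bs w_j$ is orthogonal to its predecessors,
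\begin{equation}
\label{eq:split}
s\,\scp{\bs w_j}{\tilde{\bs e}}/\tilde\sigma^2=s\,\scp{\bs w_j}{\bs\psi(\theta_{(j)})}=\scp{\bs w_j}{\bs g}-X_j,\qquad X_j:=s\,\scp{\bs w_j}{\bs\psi(\theta^*)-\bs\psi(\theta_{(j)})}.
\end{equation}
Complete $(X_j)$ with zeros to a vector $\bs X\in\bb R^q$. By~\eqref{eq:split}, it suffices to bound $\|\bs X\|+\|\bs P_W\bs g\|$.

\emph{Step 1: the vector $\bs X$.} Condition on $\bs z$ and on all the ingredients of the experiment other than $\bs Z$. The Brownian bridge formula shows that, for $\theta<\theta'\leq\theta^*$, the increment $\bs\psi(\theta')-\bs\psi(\theta)$ is independent of $\bs Z|_{[0,\theta]}$ and has law
\[
\cl N\big(\bs 0,\ \big(\tfrac1{S-\theta'}-\tfrac1{S-\theta}\big)\bs I_d\big).
\]
The labels are fixed, so the possible clock values split $[0,\theta^*]$ into deterministic intervals. For $\bs a\in\bb R^q$, the quantity $\scp{\bs a}{\bs X}/s$ is a sum over these intervals. Each term is the scalar product of the increment of $\bs\psi$ with $\sum_ja_j\bs w_j$, where $j$ runs over the queries made before that increment is used. This vector is determined by the past of $\bs Z$ and has norm at most $\|\bs a\|$. The variances of the increments add up to at most $1/s^2$. Hence $\bb E\,e^{\scp{\bs a}{\bs X}}\leq e^{\|\bs a\|^2/2}$. Averaging over $\bs a\sim\cl N(\bs 0,\frac12\bs I_q)$ gives $\bb E\,e^{\|\bs X\|^2/4}\leq2^{q/2}$. By Markov's inequality, $\|\bs X\|\leq\sqrt{6H}$ except with probability $e^{-H}$.

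\emph{Step 2: the size of the cell.} For a set $\cl C\subset\bb R^d$ of positive measure, let $p_{\cl C}(\bs u)$ be its probability under $\cl N(\bs u,s^2\bs I_d)$, and put
\[
\ell_{\cl C}(\bs u):=\sqrt{2\log(1/p_{\cl C}(\bs u))}.
\]
We have $\nabla\log p_{\cl C}(\bs u)=\bar{\bs g}/s$, where $\bar{\bs g}$ is the mean of a standard Gaussian vector $\bs g'$ conditioned on $\bs u+s\bs g'\in\cl C$. By Jensen's inequality,
\[
e^{\|\bar{\bs g}\|^2}\ \leq\ \bb E\big[e^{\scp{\bar{\bs g}}{\bs g'}}\,\big|\,\bs u+s\bs g'\in\cl C\big]\ \leq\ e^{\|\bar{\bs g}\|^2/2}/p_{\cl C}(\bs u).
\]
Thus $\|\bar{\bs g}\|\leq\ell_{\cl C}(\bs u)$, and $\ell_{\cl C}$ is $(1/s)$-Lipschitz.

Now let $\cl C$ be the quantization cell that contains $\bs z$. It has positive measure almost surely, because there are countably many cells. Set $\ell:=\ell_{\cl C}(\bs u)$ and $L_s:=\bb E[\ell\,|\,\bs z,\bs\xi]$. Then $\bb EL_s^2\leq\bb E\ell^2=2\cl E(s)$. Given $(\bs z,\bs\xi)$, the cell is fixed and $\bs u$ is Gaussian with covariance $(\theta^*/S)s^2\bs I_d$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$~\cite[Thm.~5.6]{BLM}. So $\ell\leq L_s+\sqrt{2H}$ except with probability $e^{-H}$.

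\emph{Step 3: the vector $\bs P_W\bs g$.} Condition on $\bs y$, on $\bs Z|_{[0,\theta^*]}$ and on all the ingredients other than $\bs Z$. Then $W$ and $\ell$ are fixed, and $\bs g$ is a standard Gaussian vector conditioned on an event of probability $e^{-\ell^2/2}$. By the same concentration inequality, the conditional probability that $\|\bs P_W\bs g\|>\sqrt q+\sqrt{\ell^2+2H}$ is at most $e^{\ell^2/2}e^{-(\ell^2+2H)/2}=e^{-H}$. Without conditioning, we also have $\|\bs P_W\bs g\|\leq\|\bs g\|\leq\sqrt d+\sqrt{2H}$ except with probability $e^{-H}$.

The lemma follows from these four bounds, since $q\leq H$ and $1+2\sqrt2+\sqrt6\leq7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cl A$ be the event that all labels obey~\eqref{eq:labels}. Let $\cl T$ be the event that $L_{s_{j-1}}^2\leq2\cl E(s_{j-1})/\zeta_j$ for $1\leq j\leq t$. We have $\bb P(\cl A)=1$. Since $\cl T$ depends only on $(\bs z,\bs\xi)$, Markov's inequality gives $\bb P(\cl T^{\rm c})\leq\sum_j\zeta_j$. It remains to bound the probability of
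\[
\cl B:=\cl A\cap\cl T\cap\{\|\hat{\bs x}-\bs x\|\leq\rho_t\}.
\]

We first do so under $\bb P_0$. Let $\tau_j$ be the value of the clock $\tau$ after pass $j$, with $\tau_0=0$. For $j<t$, let $\bs x^{(j)}$ be the value of $\tilde{\bs x}$ after the projections of pass $j+1$, and let $\bs x^{(t)}:=\hat{\bs x}$. If $\tau_j\leq\Lambda_j$, then $\bs x^{(j)}$ is computed from $\bs B|_{[0,\Lambda_j]}$ and from variables independent of $(\bs x,\bs B)$. This path is made of its endpoint and an independent Brownian bridge, so it is equivalent to $\sqrt{\Lambda_j}\,\bs x$ plus standard Gaussian noise. By hardness,
\begin{equation}
\label{eq:xside}
\bb P_0\big(\tau_j\leq\Lambda_j\ \text{and}\ \|\bs x^{(j)}-\bs x\|\leq\rho_j\big)\ \leq\ e^{-H},\qquad0\leq j\leq t.
\end{equation}

Suppose that $\cl A\cap\cl T$ holds, that none of the events in~\eqref{eq:xside} occurs, and that the bound of Lemma~\ref{lem:gain} holds for $s_0,\dots,s_{t-1}$. We claim that $\tau_j\leq\Lambda_j$ for all $j$. This is true for $j=0$. If it is true for some $j<t$, then $\|\bs x^{(j)}-\bs x\|>\rho_j$. By~\eqref{eq:sigma}, $\tilde\sigma>s_j$ during the back projections of pass $j+1$, and hence during all earlier ones. As the labels are rounded towards zero, Lemma~\ref{lem:gain} and~\eqref{eq:Lambda} give
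\[
\tau_{j+1}\ \leq\ s_j^{-2}\big(2\min\{d,L_{s_j}^2\}+98H\big)\ \leq\ \Lambda_{j+1}.
\]
This proves the claim. For $j=t$ it yields $\|\hat{\bs x}-\bs x\|>\rho_t$. Therefore $\bb P_0(\cl B)\leq(5t+1)e^{-H}\leq6te^{-H}$.

The data processing inequality gives $\bb P(\cl B)\log(1/\bb P_0(\cl B))\leq{\rm KL}(\bb P\,\|\,\bb P_0)+\log2$. If $H\geq2\log(6t)$, Lemma~\ref{lem:kl} then shows that $\bb P(\cl B)\leq Cq\log(R)/H$. Otherwise $H\leq Cq$ and the theorem is trivial.
\end{proof}

\section{Error Decay Analysis of $t$-pass decoders}
\label{sec:decay}

We now return to noiseless scalar quantization. Fix $t\geq1$ and define the weights
\[
p_j:=\frac1{2(t+1-j)^2},\qquad0\leq j\leq t.
\]
They satisfy $\sum_jp_j<1$ and $p_{j-1}\leq p_j\leq4p_{j-1}$. They favor the last passes, which is what keeps the constants independent of $t$.

For the model~\eqref{eq:qcs}, choose disjoint sets $I_1,\dots,I_t\subset\{1,\dots,m\}$ of sizes $m_j:=\lfloor p_jm\rfloor$. The \emph{iterated PBP} is QIHT~\cite{JDV} run on fresh measurements at each step:
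\begin{equation}
\label{eq:ipbp}
\bs x_0:=\bs 0,\qquad\bs x_j:=\cl P_{\cl K\cap\bb B^n}\Big(\bs x_{j-1}+\tfrac1{m_j}\bs\Phi^\top\big(\bs y-\Amap(\bs x_{j-1})\big)_{I_j}\Big).
\end{equation}
Here $\cl P_{\cl S}$ returns a closest point of $\cl S$, and the subscript $I_j$ sets the entries outside $I_j$ to zero. This is a $(t,2t)$-decoder.

\begin{Thm}[Optimal error after $t$ passes]
\label{thm:main}
Let $\cl K$ be the set of sparse vectors or of low-rank matrices, with $k$ and $D$ as in Sec.~\ref{sec:intro}, and let $\kappa=D/m$. Assume that $(1+\delta)\kappa\leq1$ and $k\geq2(t+1)^2$, and define $\epsilon_t$ by~\eqref{eq:law}.
\begin{enumerate}
\item[(i)] There is a distribution $\pi$ on $\cl K\cap\bb S^{n-1}$ with the following property. For every sensor~\eqref{eq:mixed} of resolution $\delta$ and every $(t,q)$-decoder with
\begin{equation}
\label{eq:budget}
t\ \leq\ q\ \leq\ \frac{c\,D}{t^2\log\big((m+n)(1+1/\delta)\big)},
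\end{equation}
we have, with probability at least $1/2$ over $\bs x\sim\pi$, the sensor and the decoder,
\[
\|\hat{\bs x}-\bs x\|\ \geq\ \max\big\{c_t\,\epsilon_t,\ \ c\,(\delta\kappa)^{1-2^{-t}}\big\}.
\]
\item[(ii)] In the model~\eqref{eq:qcs} with a standard Gaussian matrix $\bs\Phi$, for every $\bs x\in\cl K\cap\bb B^n$, the iterated PBP satisfies
\[
\bb E\|\bs x_t-\bs x\|\ \leq\ \min\big\{C_t\,\epsilon_t,\ \ C\,((1+\delta)\kappa)^{1-2^{-t}}\big\}.
\]
\end{enumerate}
\end{Thm}

By averaging, (i) gives for each sensor and decoder a fixed signal on which the bound holds with probability at least $1/2$. It therefore limits both non-uniform and uniform guarantees. Some bound on $q$ is needed, since $n$ projections reveal $\bs G$. For $k=n$, the budget~\eqref{eq:budget} is thus optimal up to the factor $t^2$ and the logarithm.

We first bound the local entropy. The bound uses no independence between the measurements, which is why the choice of $\bs M$ and of the thresholds cannot help.

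\begin{Lem}[Local entropy of scalar quantizers]
\label{lem:entropy}
For a sensor~\eqref{eq:mixed} of resolution $\delta$, let $\cl Q^{\rm g}(\bs z;\bs\xi):=(\cl Q_i((\bs M\bs z)_i))_{i\leq m}$, where $\bs\xi$ describes the quantizers. Then $\cl E(s)\leq20ms/\delta$ for $0<s\leq\sqrt S$, and
\[
\bb P\big(\cl Q^{\rm g}(\bs G\bs x+\eta\bs\nu;\bs\xi)\neq\cl Q^{\rm g}(\bs G\bs x;\bs\xi)\big)\ \leq\ 7m\eta/\delta\qquad\text{for all }\bs x\in\bb S^{n-1}.
\]
\end{Lem}

\begin{proof}
If $U\sim\cl N(0,v)$, $a>0$ and $1\leq a+v\leq4$, then
\begin{equation}
\label{eq:gauss}
\bb E\,e^{-(U-\vartheta)^2/(2a)}=\sqrt{\tfrac a{a+v}}\ e^{-\vartheta^2/(2(a+v))}\ \leq\ \sqrt a\ e^{-\vartheta^2/8}.
\end{equation}
Fix $i$ and a threshold $\vartheta\in T_i$, and let $U:=(\bs M\bs u)_i\sim\cl N(0,S-s^2)$. Given $\bs u$, the comparison of $(\bs M(\bs u+s\bs g))_i$ with $\vartheta$ has a less likely outcome of probability $p\leq e^{-(U-\vartheta)^2/(2s^2)}$. Its entropy is at most $2\sqrt p$. By~\eqref{eq:gauss} with $a=2s^2$, the mean of this entropy is at most $2\sqrt2\,s\,e^{-\vartheta^2/8}$. The comparisons determine the output, so the first claim follows from subadditivity of entropy and~\eqref{eq:resolution}.

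Similarly, by~\eqref{eq:gauss} with $a=\eta^2$ and $v=1$, the noise changes a given comparison with probability at most $\eta e^{-\vartheta^2/8}$. A union bound gives the second claim.
\end{proof}

Next we need signals that are hard to denoise. Take $k'$ disjoint groups of $b$ coordinates. A \emph{random block of norm $a$} has one nonzero entry in each group, of modulus $a/\sqrt{k'}$. Its positions and signs are uniform and independent.

\begin{Lem}[Hardness of a block]
\label{lem:block}
Suppose that $\bs x$ contains a random block $\bs x'$ of norm $a$, independent of its other entries. Let $J:=k'\log(2b)$. If $\Lambda a^2\leq J/8$, then the law of $\bs x$ is $(\Lambda,a/4,J/16)$-hard.
\end{Lem}

\begin{proof}
The block is uniform on $(2b)^{k'}$ values. Each group on which two values differ adds at least $2a^2/k'$ to their squared distance. Two values in a ball of radius $a/4$ therefore differ on at most $k'/8$ groups. Since $\sum_{i\leq k'/8}\binom{k'}i\leq2^{0.55k'}$, such a ball contains at most $2^{0.55k'}(2b)^{k'/8}\leq(2b)^{3k'/4}$ values. Its probability is at most $e^{-J/4}$.

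If the term $\sqrt\Lambda\,\bs x'$ is removed from the observation, any estimator is independent of $\bs x'$ and succeeds with probability at most $e^{-J/4}$. Restoring this term multiplies the joint density by a likelihood ratio with second moment $e^{\Lambda a^2}$. By the Cauchy--Schwarz inequality, the probability of success is at most $e^{\Lambda a^2/2-J/8}\leq e^{-J/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The signal will have one block for each pass, too weak to be recovered by the end of that pass.

\emph{Reduction to $d\leq m$.} Write $\bs M=\bs M'\bs O$, where $\bs O$ has ${\rm rank}(\bs M)$ orthonormal rows. Then $\bs M'$ has unit rows and $\bs O\bs G$ is standard Gaussian. The rest of $\bs G$ is independent of $(\bs O\bs G,\bs x,\bs y)$ and of the thresholds, so the decoder can generate it by itself. We may thus assume that $d\leq m$.

\emph{The scales.} For a small absolute constant $\gamma\leq1/32$, to be fixed below, let
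\[
\rho_0:=1/8,\qquad\rho_j:=\sqrt\gamma\,p_j\,F(\rho_{j-1}),\quad1\leq j\leq t.
\]
Since $(1+\delta)\kappa\leq1$, induction gives $\rho_j\leq\sqrt\gamma\,p_j$ for $j\geq1$. Since $\rho_j^2\geq\gamma p_j^2\kappa\delta\rho_{j-1}$ and $p_{j-1}\geq p_j/4$, induction also gives $\rho_j\geq\gamma p_j^2\kappa\delta/16$ for $j\geq0$. Consequently,
\begin{equation}
\label{eq:ratio}
\rho_j^2/\rho_{j-1}^2=\gamma p_j^2\kappa\,(1+\delta/\rho_{j-1})\ \leq\ 257.
\end{equation}

\emph{The signal.} Let $b:=\lfloor n/k\rfloor$ in the sparse case. In the low-rank case let $b:=1$, and work in a $k$-dimensional coordinate subspace of $\cl K$. In both cases we have $k$ disjoint groups of $b$ coordinates, and $k\log(2b)\geq D/3$.

Let $\bs x$ consist of independent random blocks indexed by $0\leq j\leq t$. Block $j$ uses $k_j:=\lfloor p_jk\rfloor$ groups, and $k_j\geq p_jk/2$ because $p_jk\geq1$. Its norm is $a_j:=4\rho_j$ for $j\geq1$. As $\sum_{j\geq1}a_j^2\leq16\gamma\leq1/2$, we can choose $a_0\geq4\rho_0$ so that $\|\bs x\|=1$. Then $\bs x\in\cl K\cap\bb S^{n-1}$, and we let $\pi$ be its law. Note that
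\[
J_j:=k_j\log(2b)\ \geq\ p_jD/6.
\]

\emph{Application of Theorem~\ref{thm:general}.} Take $\eta:=\delta/(56m)$, which is at most $1$ since $\delta\leq1/\kappa\leq m$. Take $\zeta_j:=p_j/8$ and $H:=\gamma p_0D$, and define $\Lambda_j$ by equality in~\eqref{eq:Lambda}. By Lemma~\ref{lem:entropy}, and because $d\leq m$ and $s_{j-1}\geq\rho_{j-1}$,
\[
\Lambda_j\ \leq\ \frac{Cm}{p_j\,\rho_{j-1}(\rho_{j-1}+\delta)}+\frac{100H}{\rho_{j-1}^2}.
\]
The definition of $\rho_j$ and~\eqref{eq:ratio} now give
\begin{equation}
\label{eq:check}
\Lambda_ja_j^2=16\Lambda_j\rho_j^2\ \leq\ C(\gamma p_jD+H)\ \leq\ C\gamma p_jD,
\end{equation}
with $C$ independent of $\gamma$. Fix $\gamma$ so small that $\Lambda_ja_j^2\leq J_j/8$ and $H\leq J_j/16$ for all $j$. By Lemma~\ref{lem:block}, $\pi$ is $(\Lambda_j,\rho_j,H)$-hard for $0\leq j\leq t$.

If the constant in~\eqref{eq:budget} is small enough, then $q\leq H$ and the last term in Theorem~\ref{thm:general} is at most $1/8$. In the noisy model, the error is thus at most $\rho_t$ with probability at most $1/4$. By Lemma~\ref{lem:entropy}, removing the noise changes $\bs y$ with probability at most $1/8$. In the model~\eqref{eq:mixed}, we conclude that $\|\hat{\bs x}-\bs x\|>\rho_t$ with probability at least $5/8$.

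\emph{The size of $\rho_t$.} The function $F$ is increasing and concave, and $F(0)=0$. So $F(a\epsilon)\geq aF(\epsilon)$ for $a\leq1$, and $\rho_t\geq\frac18\big(\prod_{j=1}^t\sqrt\gamma\,p_j\big)\epsilon_t=c_t\epsilon_t$. Using instead $F(\epsilon)\geq\sqrt{\delta\kappa\epsilon}$ and writing $i=t+1-j$, we get
\[
\rho_t\ \geq\ 8^{-2^{-t}}\prod_{i=1}^t\Big(\frac{\gamma\,\delta\kappa}{4i^4}\Big)^{2^{-i}}\ \geq\ c\,(\delta\kappa)^{1-2^{-t}},
\]
because $\sum_i2^{-i}\log(4i^4/\gamma)$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $m\geq D\geq k$, we have $m_j\geq p_jm/2$. Condition on $\bs x_{j-1}$, which is independent of the rows $\bs\varphi_i$ of $\bs\Phi$ and of the dithers $\xi_i$ with $i\in I_j$. Write $\bs x-\bs x_{j-1}=\varrho\bs h$ with $\varrho\geq0$ and $\|\bs h\|=1$. Let $\bs a$ be the argument of the projector in~\eqref{eq:ipbp}, and let $\cl D:=(\cl K-\cl K)\cap\bb B^n$. From $\|\bs x_j-\bs a\|\leq\|\bs x-\bs a\|$ we get $\|\bs x_j-\bs x\|^2\leq2\scp{\bs x_j-\bs x}{\bs a-\bs x}$. Hence
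\begin{equation}
\label{eq:proj}
\ts\|\bs x_j-\bs x\|\ \leq\ 2\sup_{\bs v\in\cl D}\scp{\bs v}{\bs a-\bs x}.
\end{equation}

For $i\in I_j$, let $g_i:=\scp{\bs\varphi_i}{\bs h}$, and let $U_i$ be the fractional part of $(\scp{\bs\varphi_i}{\bs x_{j-1}}+\xi_i)/\delta$. This variable is uniform on $[0,1)$ and independent of $\bs\varphi_i$. The residual is
\[
\Delta_i:=y_i-\Amap(\bs x_{j-1})_i=\delta\lfloor U_i+\varrho g_i/\delta\rfloor.
\]
Given $g_i$, it has mean $\varrho g_i$ and variance at most $\delta\varrho|g_i|$. Therefore
\[
\bb E\Delta_ig_i=\varrho,\qquad\bb E\Delta_i^2\leq\varrho(\varrho+\delta),\qquad\bb E\Delta_i^2g_i^2\leq3\varrho(\varrho+\delta).
\]
The part of $\bs\varphi_i$ orthogonal to $\bs h$ is independent of $(g_i,\Delta_i)$. So $\bs a-\bs x$ has the law of
\[
\ts\big(\frac1{m_j}\sum_i\Delta_ig_i-\varrho\big)\bs h+\frac1{m_j}\big(\sum_i\Delta_i^2\big)^{1/2}(\bs I-\bs h\bs h^\top)\bs g',
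\]
with $\bs g'$ an independent standard Gaussian vector. By Jensen's inequality and the standard bounds on the Gaussian mean widths of sparse vectors and low-rank matrices~\cite{PVY},
\[
\ts\bb E\sup_{\bs v\in\cl D}\scp{\bs v}{(\bs I-\bs h\bs h^\top)\bs g'}\ \leq\ \bb E\sup_{\bs v\in\cl D}\scp{\bs v}{\bs g'}\ \leq\ C\sqrt D.
\]
With~\eqref{eq:proj}, this gives
\begin{equation}
\label{eq:onestep}
\bb E\big[\|\bs x_j-\bs x\|\ \big|\ \bs x_{j-1}\big]\ \leq\ C\sqrt{(D/m_j)\,\varrho(\varrho+\delta)}.
\end{equation}

Let $E_j:=\bb E\|\bs x_j-\bs x\|$, so that $E_0\leq1$ and $E_j\leq2$. By~\eqref{eq:onestep} and the concavity of $F$,
\[
E_j\ \leq\ C(t+1-j)\,F(E_{j-1}).
\]
As $F(a\epsilon)\leq aF(\epsilon)$ for $a\geq1$, we obtain $E_t\leq C^tt!\,\epsilon_t$. As $F(\epsilon)\leq\sqrt{2(1+\delta)\kappa\epsilon}$ for $\epsilon\leq2$, we also obtain
\[
E_t\ \leq\ \prod_{i=1}^t\big(Ci^2(1+\delta)\kappa\big)^{2^{-i}}\ \leq\ C\,((1+\delta)\kappa)^{1-2^{-t}}.\qedhere
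\]
\end{proof}

\section{Consequences}
\label{sec:consequences}

In paragraphs A to D we keep the assumptions of Theorem~\ref{thm:main}. Optimality is meant among decoders that respect~\eqref{eq:budget}.

\myparagraph{A.~Optimality of PBP:} Since $\Amap(\bs 0)=\bs 0$, PBP is the first step of~\eqref{eq:ipbp}, performed with all the measurements and with $\cl P_{\cl K}$ as the projector. The proof of~\eqref{eq:onestep} applies unchanged and bounds its expected error by $C\sqrt{(1+\delta)\kappa}$. This is the dependence on $\delta$ observed in~\cite{XSJ}. By Theorem~\ref{thm:main}(i), no one-pass decoder improves on it by more than a constant factor. This holds even if the decoder knows the dither, which PBP does not use.

\myparagraph{B.~The price of the rate $1/m$:} Let $\delta\geq\delta_0>0$ and $\delta\kappa\leq e^{-2}$. Put $t^*:=\lceil\log_2\log(1/\delta\kappa)\rceil$, and suppose that the assumptions hold for $t^*$ passes. Then $t^*$ passes of~\eqref{eq:ipbp} give an expected error $O(\delta\kappa)$, with a constant depending only on $\delta_0$. Conversely, suppose that a decoder with $t\leq t^*$ passes has expected error at most $K\delta\kappa$ for all signals. Part (i) forces $(1/\delta\kappa)^{2^{-t}}\leq2K/c$, that is,
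\[
t\ \geq\ \log_2\log(1/\delta\kappa)-\log_2\log(2K/c).
\]

\myparagraph{C.~Design of the matrix and of the dither:} If $\bs M$ has orthonormal rows, as a partial DCT matrix does, then $\bs M\bs G$ is standard Gaussian and part (ii) applies. Part (i) shows that, for $\delta\leq1$, no other matrix $\bs M$ with unit rows and no other dither chosen independently of $(\bs x,\bs G)$ gains more than a factor $C_t$ in $t$ passes. For $\delta>1$, the same is true among dithers whose entries are uniform but arbitrarily dependent.

\myparagraph{D.~One-bit CS:} The model $\bs y={\rm sign}(\bs G\bs x)$ has resolution $1$, and our hard signals lie on the sphere. So $t$ passes leave an error of at least $c\kappa^{1-2^{-t}}$. By~\cite[Thm.~3.1]{MM}, if $m\geq C\epsilon^{-1}k\log(en/(k\epsilon))$, then with high probability $t$ iterations of normalized BIHT have error at most $2^{2^{-t}}\epsilon^{1-2^{-t}}$ for all $k$-sparse unit vectors. Normalized BIHT is therefore optimal up to a logarithmic factor at each iteration, and not only in the limit.

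\myparagraph{E.~Quantizers with memory:} Noise shaping~\cite{Gun} and adaptive thresholds~\cite{BFNPW} give errors that decay faster than $1/m$. Theorem~\ref{thm:general} covers such quantizers when their input carries a Gaussian noise, which may be polynomially small. It shows that each pass adds at most $1/2$ to the exponent of decay in the number of bits.

\begin{Propn}[Any quantizer with $B$ bits]
In the model~\eqref{eq:general}, suppose that $\cl Q^{\rm g}$ takes at most $2^B$ values, with $B\geq D$. Let $k\geq2(t+1)^2$ and $t\leq q\leq cD/(t^2\log((d+n)/\eta))$. Then, for some distribution on $\cl K\cap\bb S^{n-1}$, every $(t,q)$-decoder has error at least $c_t(D/B)^{t/2}$ with probability at least $1/2$.
\end{Propn}

\begin{proof}
Use the signal, the numbers $\zeta_j$ and the number $H$ from the proof of Theorem~\ref{thm:main}(i), now with $\rho_0:=1/8$ and $\rho_j^2:=\gamma p_j^2(D/B)\rho_{j-1}^2$. Since $\cl E(s)\leq B$, we may take $\Lambda_j:=100(8B/p_j+H)/\rho_{j-1}^2$. As $\rho_j\leq\rho_{j-1}$, inequality~\eqref{eq:check} holds again. Lemma~\ref{lem:block} and Theorem~\ref{thm:general} show that the error exceeds $\rho_t=c_t(D/B)^{t/2}$ with probability at least $3/4$.
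\end{proof}

\section{Conclusion}
\label{sec:con}

For Gaussian sensing of sparse vectors and low-rank matrices, and under the assumptions of Theorem~\ref{thm:main}, the rates $m^{-1/2}$ of PBP and $m^{-1}$ of consistent reconstruction are the two ends of one sequence of optimal rates, $m^{-(1-2^{-t})}$. The reason is that a decoder with current error $\epsilon\leq\delta$ can already predict all but about $m\epsilon/\delta$ bits of the observations. Only these bits help its next pass, however the measurements are mixed and the thresholds placed.

Three limitations remain. The lower bound needs a Gaussian factor that is accessed through products, so it says nothing about a decoder that knows a partial Fourier matrix and the sparsity basis entry by entry. The budget~\eqref{eq:budget} requires $D$ to be at least of order $t^3\log(m+n)$, which excludes a fixed signal set with $m\to\infty$. Finally, when $\delta\to0$, our two bounds match only up to a factor that depends on $t$.

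\end{document}
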